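# The price of a differentially private PAC-Bayes prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes prior may be learned from the training sample if the learning is $\epsilon$-differentially private. Dziugaite and Roy (2018) proved this with an additive penalty $\epsilon^2/2$, which Lampert et al. (2026) reduced to $\epsilon^2/8$. For fixed $\epsilon$, neither penalty vanishes as the sample grows. We determine the optimal bound: the binary KL divergence is replaced by a rate function defined on $2\times2$ probability tables, and a converse matches the resulting inequality up to logarithmic terms. At small empirical risk, privacy turns out to cost only a factor $e^\epsilon$. In particular, a posterior that fits all $m$ examples has risk at most $e^\epsilon(\mathrm{KL}+\ln\frac{2\sqrt m}{\delta})/m$. We extend this multiplicative bound to approximate privacy, including a range in which no max-information bound exists, and to priors chosen by stochastic gradient Langevin dynamics (SGLD), with no mixing assumption.

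## 1 Introduction

PAC-Bayes bounds certify the risk $L_{\mathcal D}(Q)$ of a randomized predictor $Q$ from two numbers: its empirical risk $\hat L_S(Q)$ and its divergence from a prior. A prior fixed in advance is usually far from every good predictor, so one would like to learn it. Dziugaite and Roy (2018) showed that the same sample can serve both to learn the prior and to evaluate the bound, provided the prior is differentially private. The strongest form of their theorem known to us is the following, in which $\mathrm{kl}$ is the binary KL divergence.

**Theorem 1.1** (Lampert et al., 2026, Thms. 1 and 5). *Let the loss take values in $[0,1]$, let $S\sim\mathcal D^m$, and let $\mathscr P(S)$ be an $\epsilon$-differentially private prior. With probability at least $1-\delta$, every $Q$ satisfies*
$$
\mathrm{kl}\big(\hat L_S(Q)\,\|\,L_{\mathcal D}(Q)\big)\le\frac{\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{4\sqrt m}{\delta}}{m}+\frac{\epsilon^2}{8}+\epsilon\sqrt{\frac{\ln(2/\delta)}{2m}}.
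$$

The original result (Dziugaite and Roy, 2018, Thm. 4.2) has $\epsilon^2/2$ and $\ln(4/\delta)$ in the last two terms.

Both versions have a floor. At $\epsilon=1$, Theorem 1.1 cannot certify a risk below $0.117$, even with zero empirical risk, zero KL term and unlimited data. To certify a rate of $1/m$, it needs $\epsilon$ of order $m^{-1/2}$, which allows the prior to learn very little. The floor comes from the proof, which passes through max-information. That quantity accounts for everything the prior reveals about the sample, whether or not it bears on the loss.

We instead condition on the prior and study the law of the sample that results. For PAC-Bayes purposes, the worst a private mechanism can do is to mark a subset of the data space and overweight it in the sample by a factor $e^\epsilon$. The problem thus reduces to the joint law of two bits, one recording the mark and one recording an error.

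This reduction gives our main bound (Theorem 4.2) and a matching converse (Theorem 4.3). Together they identify the best certificate that can be computed from the empirical risk, the KL term, $m$, $\epsilon$ and $\delta$, up to logarithmic additions to the KL term and to $\ln(1/\delta)$, and rounding of order $1/m$. A closed form with smaller logarithmic terms (Theorem 4.5) is easy to apply: compute the usual PAC-Bayes bound as though the prior were independent of the data, then add $\epsilon$ to its log-odds. This removes the floor and gives fast rates at constant $\epsilon$.

Practical mechanisms are usually only $(\epsilon,\eta)$-differentially private. Max-information then gives nothing unless $\eta$ is below the failure probability divided by $m$ (Lampert et al., 2026, Thm. 1). We show that the log-odds bound holds for every $\eta$, with an additive term that does not depend on $m$ (Theorem 5.1).

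## 2 Other Related Work

The max-information bound used by Dziugaite and Roy is due to Dwork et al. (2015a), and Rogers et al. (2016) extended it to approximate privacy. Rivasplata et al. (2020) applied the same conversion to general PAC-Bayes inequalities. Lampert et al. (2026) also treat Rényi privacy and noisy gradient descent. All of these results charge an additive max-information penalty. Awasthi et al. (2020) use other methods for priors that are stable in Rényi divergence of infinite order.

Conditioning on the output of a private mechanism and revealing the examples in turn is an idea we take from Jung et al. (2020). Steinke et al. (2023) sharpened it to domination by a binomial law, and our Theorem 4.5 combines their argument with convexity and a change of measure. Multiplicative guarantees are known for a single privately chosen query (Dwork et al., 2015b; Feldman and Steinke, 2017). Here the posterior is not private, and the main difficulty is to find how the dependence allowed by privacy combines with the dependence allowed by the KL term. Accounting for them one after the other is not optimal.

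Our binary marks resemble the reduction of private mechanisms to randomized response by Kairouz et al. (2015). The function $\kappa$ in Section 4.3 appears in the composition bounds of Dong et al. (2020). For PAC-Bayes inequalities for martingales, see Seldin et al. (2012).

## 3 Preliminaries

Let $\mathcal D$ be a distribution on a measurable space $Z$, and let $S=(z_1,\dots,z_m)\sim\mathcal D^m$. Predictors lie in a standard Borel space $\mathcal H$, and the loss $\ell:\mathcal H\times Z\to[0,1]$ is measurable. We write $\mu[g]=\int g\,d\mu$ and
$$
L_{\mathcal D}(w)=\mathcal D[\ell(w,\cdot)],\qquad \hat L_S(w)=\frac1m\sum_{i=1}^m\ell(w,z_i).
$$
For a distribution $Q$ on $\mathcal H$, the risks $L_{\mathcal D}(Q)$ and $\hat L_S(Q)$ are the corresponding $Q$-averages.

Let $\mathcal B_p$ denote both the Bernoulli law with mean $p$ and its mass function. Set $\mathrm{kl}(q\|p)=\mathrm{KL}(\mathcal B_q\|\mathcal B_p)$ and $\mathrm{kl}^{-1}(q,c)=\max\{p:\mathrm{kl}(q\|p)\le c\}$. The increasing map
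$$
\phi_t(p)=\frac{e^tp}{1-p+e^tp}
$$
adds $t$ to the log-odds of $p$. Its inverse is $\phi_{-t}$. For $t\ge0$, the map $\phi_{-t}$ is convex and $\phi_t(p)\le e^tp$.

### 3.1 Differential privacy

**Definition 3.1.** A randomized algorithm $\mathscr A$ on $Z^m$ is *$(\epsilon,\eta)$-differentially private* if $\mathbb P\{\mathscr A(S)\in E\}\le e^\epsilon\,\mathbb P\{\mathscr A(S')\in E\}+\eta$ for every measurable $E$ whenever $S$ and $S'$ differ in one example. When $\eta=0$, it is *$\epsilon$-differentially private*.

Outputs lie in a standard Borel space. A *private prior* $\mathscr P(S)$ is the output of such an algorithm with values in the distributions on $\mathcal H$. Probabilities are taken over the sample and the algorithm's randomness. Our upper bounds use pure privacy only through the following form of Bayes' rule, proved in Appendix A.

**Lemma 3.2.** *Let $Y=\mathscr A(S)$ be $\epsilon$-differentially private. Given $(Y,z_{<i})$, the example $z_i$ has a density $r_i$ with respect to $\mathcal D$ satisfying $u_i\le r_i\le e^\epsilon u_i$, where $u_i>0$ is a function of $(Y,z_{<i})$.*

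## 4 PAC-Bayes bounds

Let $M$ (the mark) and $B$ (the error) be the coordinate functions on $\{0,1\}^2$. For a distribution $\alpha$ on this set, let $\alpha^s$ be the distribution proportional to $e^{sM}\alpha$.

**Definition 4.1.** For $q,p\in[0,1]$ and $\epsilon,d\ge0$, a pair $(\alpha,\beta)$ of distributions on $\{0,1\}^2$ is *admissible* if
$$
\alpha[B]=p,\qquad \beta[B]=q,\qquad \mathrm{kl}\big(\beta[M]\,\|\,\alpha^\epsilon[M]\big)\le d.
$$
Its *cost* is $\mathrm{KL}(\beta\|\alpha^\epsilon)$. Let $\mathrm{kl}_{\epsilon,d}(q\|p)$ be the least cost of an admissible pair.

The minimum exists by compactness and lower semicontinuity. One should think of $\alpha$ as the table of the population, $\alpha^\epsilon$ as that table after the mechanism has overweighted the marked examples, and $\beta$ as the table of the sample. The last constraint reflects the fact that the choice of posterior has no influence on the number of marks. At $\epsilon=0$, data processing and the choice of product tables give $\mathrm{kl}_{0,d}=\mathrm{kl}$.

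### 4.1 Data-dependent priors

**Theorem 4.2** (Sharp PAC-Bayes bound for private priors). *Let $\epsilon>0$, let $\mathscr P$ be an $\epsilon$-differentially private prior, let $\delta\in(0,1)$, and put $d=\frac1m\ln\frac{2m}{\delta}$. With probability at least $1-\delta$, every $Q$ satisfies*
$$
\mathrm{kl}_{\epsilon,d}\big(\hat L_S(Q)\,\|\,L_{\mathcal D}(Q)\big)\le\frac{\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{4\sqrt m}{\delta}+2\ln(1+2m\epsilon)}{m}.
$$

The proof is in Appendix B. To read the theorem as a risk certificate, define
$$
R(q,K,\Gamma)=\max\Big\{p:\ \mathrm{kl}_{\epsilon,\Gamma/m}(q\|p)\le\frac{K+\Gamma}{m}\Big\}.
$$
This is an optimization over two $2\times2$ tables, whatever the learning problem. Theorem 4.2 implies
$$
L_{\mathcal D}(Q)\le R\Big(\hat L_S(Q),\ \mathrm{KL}(Q\|\mathscr P(S))+\ln\big(2(1+2m\epsilon)^2\big),\ \ln\tfrac{2m}{\delta}\Big).\tag{4.1}
$$

### 4.2 A matching converse

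**Theorem 4.3** (Optimality). *Let $m\ge1$, $\epsilon>0$, $q\in[0,1]$ and $K,\Gamma\ge0$. There are a learning problem with $0$–$1$ loss and an $\epsilon$-differentially private prior such that, with probability at least $e^{-\Gamma}/(8\sqrt{1+\Gamma})$, some $Q$ satisfies*
$$
\hat L_S(Q)\le q+\frac3m,\qquad \mathrm{KL}(Q\|\mathscr P(S))\le K+\ln\big(26(1+K+\Gamma)\big),\qquad L_{\mathcal D}(Q)\ge R(q,K,\Gamma)-\frac1m.
$$

The construction is in Appendix C. Suppose that a certificate $L_{\mathcal D}(Q)\le U(\hat L_S(Q),\mathrm{KL}(Q\|\mathscr P(S)))$, with $U$ nondecreasing in both arguments, is valid at level $1-\delta$ for all problems and all $\epsilon$-differentially private priors. Then, whenever $\delta<e^{-\Gamma}/(8\sqrt{1+\Gamma})$,
$$
U\Big(q+\tfrac3m,\ K+\ln\big(26(1+K+\Gamma)\big)\Big)\ge R(q,K,\Gamma)-\tfrac1m.
$$
So for $\delta<1/8$, only the logarithmic terms and the rounding in (4.1) are open to improvement. No relation among $m$, $\epsilon$, $q$ and $K$ is assumed.

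### 4.3 Closed forms

Let $\kappa(\epsilon)=A-1-\ln A$, where $A=\epsilon/(1-e^{-\epsilon})$. The next result compares our bound with Theorem 1.1 and evaluates it at zero empirical risk.

**Proposition 4.4.** *Let $\epsilon>0$.*

1. *We have $\kappa(\epsilon)<\epsilon^2/8$ and*
$$\mathrm{kl}_{\epsilon,d}(q\|p)\ge\mathrm{kl}(q\|p)-\kappa(\epsilon)-\epsilon\sqrt{d/2}.$$
*For $d=0$, the inequality is strict whenever $0<p-q<\epsilon(1-p)/2$.*
2. *Let $0<c\le1-\epsilon/(e^\epsilon-1)$. The largest $p$ with $\mathrm{kl}_{\epsilon,0}(0\|p)\le c$ is $e^\epsilon c/t$, where $t\in(1,e^\epsilon]$ solves $t-1-\ln t=(e^\epsilon-1)c$.*

By part 1, Theorem 4.2 contains Theorem 1.1 apart from logarithmic factors in the terms that vanish with $m$. By part 2, the true penalty at small risk is multiplicative. A direct argument gives a multiplicative bound with the same logarithmic term as the bound of Maurer (2004) for data-independent priors.

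**Theorem 4.5** (Log-odds bound). *Let $\mathscr P$ be an $\epsilon$-differentially private prior. With probability at least $1-\delta$, every $Q$ satisfies*
$$
L_{\mathcal D}(Q)\le\phi_\epsilon\left(\mathrm{kl}^{-1}\Big(\hat L_S(Q),\ \frac{\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{2\sqrt m}{\delta}}{m}\Big)\right).
$$
*In particular, if $\hat L_S(Q)=0$, then $L_{\mathcal D}(Q)\le e^\epsilon\big(\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{2\sqrt m}\delta\big)/m$.*

Both results are proved in Appendix D. In Proposition 4.4, $t\to1$ as $c\to0$, so Theorem 4.3 shows that the factor $e^\epsilon$ cannot be reduced.

## 5 Approximately private priors

Gaussian noise does not provide pure privacy, and Lemma 3.2 fails for it. A version of the lemma still holds on average over the examples, and this is enough. In this section $Z$ is standard Borel and $m\ge2$. Proofs are in Appendix E.

**Theorem 5.1.** *Let $\mathscr P$ be an $(\epsilon,\eta)$-differentially private prior, and let $\delta,\delta'\in(0,1)$. With probability at least $1-\delta-\delta'$, every $Q$ satisfies*
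$$
L_{\mathcal D}(Q)\le\phi_\epsilon\left(\mathrm{kl}^{-1}\Big(\hat L_S(Q),\ \frac{\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{m^2}{\delta}}{m-1}\Big)\right)+\frac{\eta}{\delta'}.
$$

The term $\eta/\delta'$ is necessary even when $\epsilon=0$, as an example in Appendix E shows.

### 5.1 SGLD yields fast rates without mixing

Fix an initial point $w_0$, step sizes $\gamma_t>0$ and batches $A_t\subseteq\{1,\dots,m\}$ of size $b$ in advance. SGLD at inverse temperature $\tau$ performs the updates
$$
w_t\sim\mathcal N\Big(w_{t-1}-\gamma_t\Big(g_0(w_{t-1})+\frac\tau b\sum_{i\in A_t}g(w_{t-1},z_i)\Big),\ 2\gamma_tI\Big),\qquad t=1,\dots,T.
$$
Here $g_0$ is the gradient of a regularizer, and $g$ is a possibly clipped loss gradient with $\|g\|_2\le\zeta$.

**Corollary 5.2** (SGLD priors). *Let $\mathscr P(S)$ be any measurable function of $(w_1,\dots,w_T)$, and set*
$$
\rho=\frac{\tau^2\zeta^2}{b^2}\max_i\sum_{t:\,i\in A_t}\gamma_t,\qquad \epsilon=\rho+2\sqrt{\rho\ln(2m/\delta)}.
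$$
*With probability at least $1-\delta$, every $Q$ satisfies*
$$
L_{\mathcal D}(Q)\le\phi_\epsilon\left(\mathrm{kl}^{-1}\Big(\hat L_S(Q),\ \frac{\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{2m^2}{\delta}}{m-1}\Big)\right)+\frac1m.
$$

For fixed $\rho$ and $\delta$, a posterior with zero empirical risk therefore has risk at most $(1+\mathrm{KL})\,m^{-1+o(1)}$. The max-information certificates of Lampert et al. stay bounded away from zero in this regime, and the SGLD result of Dziugaite and Roy assumes that the chain approaches stationarity. We do not claim optimality for Corollary 5.2, and max-information bounds may be smaller when the empirical risk is large.

## 6 Numerical comparison

The table evaluates the risk certificates at $\epsilon=1$ and $\hat L_S(Q)=0$, in the limit $m\to\infty$ with $\delta$ fixed and $\mathrm{KL}/m=c$. The last row comes from Proposition 4.4. By Theorem 4.3 with $\Gamma=0$, it is the best possible for $\delta<1/8$.

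| | $c=0.001$ | $c=0.01$ | $c=0.05$ |
|---|---|---|---|
| Dziugaite and Roy (2018) | 0.394 | 0.400 | 0.423 |
| Lampert et al. (2026) | 0.118 | 0.126 | 0.161 |
| Theorem 4.5 | 0.0027 | 0.027 | 0.122 |
| Theorem 4.2 | 0.0026 | 0.023 | 0.092 |

At finite $m$, Theorem 4.2 has larger logarithmic terms than Theorem 1.1. The latter can therefore be numerically smaller where the leading terms nearly agree.

## References

- P. Awasthi, S. Kale, S. Karp and M. Mohri (2020). PAC-Bayes learning bounds for sample-dependent priors. *NeurIPS*.
- M. Bun and T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- J. Dong, D. Durfee and R. Rogers (2020). Optimal differential privacy composition for exponential mechanisms. *ICML*.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015a). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
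- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015b). Preserving statistical validity in adaptive data analysis. *STOC*.
- G. K. Dziugaite and D. M. Roy (2018). Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*.
- V. Feldman and T. Steinke (2017). Generalization for adaptively-chosen estimators via stable median. *COLT*.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.
- P. Kairouz, S. Oh and P. Viswanath (2015). The composition theorem for differential privacy. *ICML*.
- C. H. Lampert, M. Cairney-Leeming and H. Zakerinia (2026). From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222.
- A. Maurer (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.
- O. Rivasplata, I. Kuzborskij, C. Szepesvári and J. Shawe-Taylor (2020). PAC-Bayes analysis beyond the usual bounds. *NeurIPS*.
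- R. Rogers, A. Roth, A. Smith and O. Thakkar (2016). Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*.
- Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor and P. Auer (2012). PAC-Bayesian inequalities for martingales. *IEEE Trans. Inf. Theory* 58.
- T. Steinke, M. Nasr and M. Jagielski (2023). Privacy auditing with one (1) training run. *NeurIPS*.
- F. Willems, Y. Shtarkov and T. Tjalkens (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory* 41.
- A. Zubkov and A. Serov (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57.

## A Basic tools

We use two standard inequalities. The first is the change of measure $Q[F]\le\mathrm{KL}(Q\|P)+\ln P[e^F]$, for measurable $F\ge0$. The second is the Krichevsky–Trofimov bound (Willems et al., 1995): for integers $0\le k\le m$ with $m\ge1$,
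$$
\int_0^1v^k(1-v)^{m-k}\frac{dv}{\pi\sqrt{v(1-v)}}\ge\frac1{2\sqrt m}\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}.\tag{A.1}
$$

Next, let $\mu,\mu'$ be distributions with $u\le d\mu'/d\mu\le e^\epsilon u$, and let $0\le h\le1$. Then
$$\mu'[h]\,\mu[1-h]\le e^\epsilon u\,\mu[h]\,\mu[1-h]\le e^\epsilon\mu[h]\,\mu'[1-h].$$
Applying this to $h$ and to $1-h$ gives
$$
\phi_{-\epsilon}(\mu[h])\le\mu'[h]\le\phi_\epsilon(\mu[h]).\tag{A.2}
$$

**Proof of Lemma 3.2.** Let $\nu_i(z_{\le i})$ be the law of $Y$ with the later examples integrated out. Integrating the privacy inequality gives $\nu_i(z_{<i},z)\le e^\epsilon\nu_i(z_{<i},z')$ for all $z,z'$. Hence $\nu_i(z_{<i},z)$ has a density $r_i(y,z_{<i},z)$ with respect to its $\mathcal D$-average $\nu_{i-1}(z_{<i})$. The density can be chosen jointly measurable because the output space is standard Borel. By Bayes' rule, it is also the conditional density of $z_i$ given $(Y,z_{<i})$.

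By Fubini's theorem, almost surely $r_i(z)\le e^\epsilon r_i(z')$ for $\mathcal D^2$-almost all $(z,z')$. Take $u_i$ to be the essential infimum of $r_i$, and modify $r_i$ on a null set. Since $\mathcal D[r_i]=1$, we have $u_i\ge e^{-\epsilon}$. ∎

**Lemma A.1.** *Fix a filtration $(\mathcal F_i)$.*

1. *Let $X_1,\dots,X_m\ge0$ be adapted, with finite conditional means $\mu_i=\mathbb E[X_i\mid\mathcal F_{i-1}]$ whose average is $\bar\mu$. Then $\mathbb E[\prod_iX_i/\bar\mu^m]\le1$, where $0/0=0$.*
2. *If the $X_i$ are binary, with average $\hat X$, then for $y>0$,*
$$\mathbb P\{\hat X>\bar\mu,\ m\,\mathrm{kl}(\hat X\|\bar\mu)>y\}\le me^{-y}.$$
*The same bound holds with $\hat X<\bar\mu$.*

*Proof.* The partial products of $X_i/\mu_i$ form a supermartingale, and $\prod_i\mu_i\le\bar\mu^m$ by the AM–GM inequality. This proves part 1.

For $k\in\{1,\dots,m\}$, let $x_k\in(0,k/m)$ solve $m\,\mathrm{kl}(k/m\|x_k)=y$. The function $f=\mathcal B_{k/m}/\mathcal B_{x_k}$ is increasing on $\{0,1\}$. If the event in part 2 occurs with $\hat X=k/m$, then $\bar\mu<x_k$, so $\mathcal B_{\bar\mu}[f]\le\mathcal B_{x_k}[f]=1$, while $\prod_if(X_i)=e^y$. By part 1 for the variables $f(X_i)$ and Markov's inequality, this has probability at most $e^{-y}$. Sum over $k$. For the other tail, use $1-X_i$. ∎

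## B Proof of Theorem 4.2

For $\theta,x\in[0,1]$ and $s\in[0,\epsilon]$, put
$$
\Lambda_\theta(s)=\ln(1-\theta+\theta e^s),\qquad I_\theta(s,x)=(\epsilon-s)x-\Lambda_\theta(\epsilon)+\Lambda_\theta(s).
$$
Note that $I_\theta$ is nondecreasing in $x$ and vanishes at $s=\epsilon$. If $\alpha[M]=\theta$, then $\alpha^s=e^{sM-\Lambda_\theta(s)}\alpha$ and $\alpha^s[M]=\phi_s(\theta)$. Therefore
$$
\mathrm{KL}(\beta\|\alpha^\epsilon)=\mathrm{KL}(\beta\|\alpha^s)-I_\theta(s,\beta[M]).\tag{B.1}
$$

We first reduce the theorem to a family of scalar inequalities.

**Lemma B.1.** *Let $\alpha[M]=\theta$ and $\alpha[B]=p$, and let $x\ge\phi_\epsilon(\theta)$ satisfy $\mathrm{kl}(x\|\phi_\epsilon(\theta))\le d$. If*
$$\mathrm{kl}(q\|\alpha^s[B])-I_\theta(s,x)\le c\qquad\text{for all }s\in[0,\epsilon],$$
*then $\mathrm{kl}_{\epsilon,d}(q\|p)\le c$.*

*Proof.* Assume $c<\infty$, and let $p'=\alpha^\epsilon[B]$. Taking $s=\epsilon$ gives $0\le\mathrm{kl}(q\|p')\le c$. If $p\in\{0,1\}$, then $q=p'=p$, and $(\alpha,\alpha^\epsilon)$ is admissible with cost zero. So assume $0<p<1$.

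For $a\in[0,1]$, let $\alpha_a=(1-a)\,\mathcal B_\theta\otimes\mathcal B_p+a\alpha$, which has the same marginals as $\alpha$. Let $\beta_{a,s}$ be the table in which $B$ has mean $q$ and the law of $M$ given $B$ is the same as under $\alpha_a^s$. Then $\mathrm{KL}(\beta_{a,s}\|\alpha_a^s)=\mathrm{kl}(q\|\alpha_a^s[B])$.

Move $(a,s)$ along straight segments from $(0,0)$ to $(1,0)$ to $(1,\epsilon)$. On this path, $\alpha_a^s[B]=\alpha^s[B]$. The quantity $\beta_{a,s}[M]$ varies continuously and starts at $\theta\le x$. If it equals $x$ at some point, then $(\alpha_a,\beta_{a,s})$ is admissible there, and its cost is at most $c$ by (B.1).

Otherwise, $\beta=\beta_{1,\epsilon}$ has $\beta[M]<x$, and the pair $(\alpha,\beta)$ has cost $\mathrm{kl}(q\|p')\le c$. It is admissible if $\beta[M]\ge\alpha^\epsilon[M]$.

It remains to treat $\beta[M]<\alpha^\epsilon[M]$. Let
$$g=\alpha^\epsilon(M=1\mid B=1)-\alpha^\epsilon(M=1\mid B=0).$$
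Then $(q-p')g=\beta[M]-\alpha^\epsilon[M]<0$. Since $\alpha\propto e^{-\epsilon M}\alpha^\epsilon$, the odds of $p$ equal the odds of $p'$ multiplied by $\alpha^\epsilon[e^{-\epsilon M}\mid B=1]/\alpha^\epsilon[e^{-\epsilon M}\mid B=0]$. Hence $(p-p')g<0$ as well, and $p$ and $q$ lie on the same side of $p'$.

- If $p$ is between $q$ and $p'$, the product pair $(\alpha_0,\beta_{0,\epsilon})$ is admissible, with cost $\mathrm{kl}(q\|p)\le\mathrm{kl}(q\|p')\le c$.
- If $q$ is between $p$ and $p'$, continuity gives an $a$ with $\alpha_a^\epsilon[B]=q$. Then $(\alpha_a,\alpha_a^\epsilon)$ is admissible, with cost zero. ∎

**Proof of Theorem 4.2.** Write $P=\mathscr P(S)$, and apply Lemma 3.2 with $Y=P$.

*Step 1: marks.* Define $\chi_i:Z\to[0,1]$ by $r_i=u_i(1-\chi_i+e^\epsilon\chi_i)$. Given $(S,P)$, draw $W\sim P$. Then draw independent bits $M_i$ and $B_i$ with means $\phi_\epsilon(\chi_i(z_i))$ and $\ell(W,z_i)$, and call their averages $\hat M$ and $\hat B$. Let $\mathcal F_i$ be generated by $P$, $W$ and $(z_j,M_j,B_j)_{j\le i}$.

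The predictor $W$ and the bits with index below $i$ are generated from $(P,z_{<i})$ and fresh randomness. So $z_i$ still has density $r_i$ given $\mathcal F_{i-1}$. It follows that $(M_i,B_i)$ has conditional law $u_ie^{\epsilon M}\alpha_{i,W}$, where
$$
\alpha_{i,w}=\int\mathcal B_{\chi_i(z)}\otimes\mathcal B_{\ell(w,z)}\ \mathcal D(dz).
$$
Define $\alpha_w=\sum_iu_i\alpha_{i,w}/\sum_iu_i$. This table is a function of $(S,P,w)$, and it has three properties.

- Its error marginal is $\alpha_w[B]=L_{\mathcal D}(w)$.
- Its mark marginal $\theta=\alpha_w[M]$ does not depend on $w$.
- The average of the $m$ conditional laws of $(M_i,B_i)$ is $\alpha_W^\epsilon$, because that average is a distribution proportional to $e^{\epsilon M}\alpha_W$.

*Step 2: an exponential moment.* Let $C=2\sqrt m\,(1+2m\epsilon)^2$. We claim that
$$
\mathbb E\sup_{s\in[0,\epsilon]}\exp\Big(m\,\mathrm{kl}(\hat B\|\alpha_W^s[B])-mI_\theta(s,\hat M)\Big)\le C.\tag{B.2}
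$$
Put $p=L_{\mathcal D}(W)$, which is $\mathcal F_0$-measurable. When $0<p<1$, define, for $v\in(0,1)$, $s\in[0,\epsilon]$ and $t\in[-\epsilon,\epsilon]$,
$$
f=e^{-(\epsilon-s)M}\frac{\mathcal B_v(B)}{\mathcal B_{\phi_t(p)}(B)},\qquad V(v,s,t)=\frac{\prod_if(M_i,B_i)}{\alpha_W^\epsilon[f]^m}.
$$
When $p\in\{0,1\}$, omit the fraction in $f$. By Lemma A.1, $\mathbb EV(v,s,t)\le1$. Let $\bar V$ be the average of $V$ over $v$ drawn from the arcsine law in (A.1) and over uniform $s$ and $t$. Then $\mathbb E\bar V\le1$.

Up to a factor that cancels in $V$, the function $f$ depends on $(s,t)$ through $e^{sM-tB}$. Each of $\partial_s\ln V$ and $\partial_t\ln V$ is thus $m$ times a difference of two numbers in $[0,1]$. So $\ln V$ is $m$-Lipschitz in each of $s$ and $t$. On an interval of length $l$ containing $t_0$, the average of $e^{-m|t-t_0|}$ is at least $(1-e^{-ml})/(ml)\ge1/(1+ml)$. Therefore, simultaneously for all $(s,t)$,
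$$
(1+2m\epsilon)^2\,\bar V\ge\int_0^1V(v,s,t)\frac{dv}{\pi\sqrt{v(1-v)}}.
$$

Given $s$, use (A.2) to choose $t\in[-\epsilon,\epsilon]$ with $\phi_t(p)=\alpha_W^s[B]$. For this choice, $\alpha_W^\epsilon[f]=e^{\Lambda_\theta(s)-\Lambda_\theta(\epsilon)}$, so
$$
V(v,s,t)=e^{-mI_\theta(s,\hat M)}\prod_i\frac{\mathcal B_v(B_i)}{\mathcal B_{\alpha_W^s[B]}(B_i)}.
$$
By (A.1), the supremum in (B.2) is at most $C\bar V$. This also holds when $p\in\{0,1\}$, since the product is then absent and the kl term vanishes almost surely. The claim follows.

*Step 3: change of measure.* Define
$$
F(w)=\sup_{s\in[0,\epsilon]}\big\{\mathrm{kl}(\hat L_S(w)\|\alpha_w^s[B])-I_\theta(s,\hat M)\big\}\ge0.
$$
The supremum can be restricted to a countable dense set, so $F$ is measurable. The integrand in (B.2) is convex in $\hat B$, whose mean given $S$, $P$, $W$ and the marks is $\hat L_S(W)$. Also, $W$ has law $P$ given $S$, $P$ and the marks. Jensen's inequality thus gives $\mathbb E\,P[e^{mF}]\le C$. By Markov's inequality and the change of measure, with probability at least $1-\delta/2$,
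$$
Q[F]\le c_Q:=\frac{\mathrm{KL}(Q\|P)+\ln(2C/\delta)}{m}\qquad\text{for all }Q.
$$

Let $\alpha_Q=\int\alpha_w\,Q(dw)$, whose marginals have means $\theta$ and $L_{\mathcal D}(Q)$. All the tables $\alpha_w$ have the same mark marginal, so $\alpha_Q^s=\int\alpha_w^s\,Q(dw)$. Joint convexity of kl now yields
$$
\mathrm{kl}\big(\hat L_S(Q)\|\alpha_Q^s[B]\big)-I_\theta(s,\hat M)\le c_Q\qquad\text{for all }Q\text{ and all }s\in[0,\epsilon].\tag{B.3}
$$

*Step 4: the number of marks.* The conditional means of the $M_i$ average to $\phi_\epsilon(\theta)$. Let $x=\max\{\hat M,\phi_\epsilon(\theta)\}$. By Lemma A.1, $\mathrm{kl}(x\|\phi_\epsilon(\theta))\le d$ except with probability at most $me^{-md}=\delta/2$. Since $x\ge\hat M$, inequality (B.3) remains true with $x$ in place of $\hat M$. Lemma B.1, applied to $\alpha_Q$, completes the proof. ∎

## C Proof of Theorem 4.3

Let $\Phi$ be the standard normal distribution function. Zubkov and Serov (2013) show that, for $0<a<1$ and integers $0<k<n$,
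$$
\mathbb P\{\mathrm{Bin}(n,a)\le k\}\ge\Phi\Big(\mathrm{sgn}(k-na)\sqrt{2n\,\mathrm{kl}(k/n\|a)}\Big).
$$
This is trivial for $k=n$, and it holds for $k=0$ because $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. The right side is increasing in real $k$, and $\Phi(-x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$. Hence, for all $a,b\in[0,1]$,
$$
\mathbb P\{\mathrm{Bin}(n,a)\le\lceil nb\rceil\}\ge G\big(n\,\mathrm{kl}(b\|a)\big),\qquad G(\xi)=\frac{e^{-\xi}}{5\sqrt{1+\xi}}.\tag{C.1}
$$
The cases $n=0$ and $a\in\{0,1\}$ are immediate.

Let $p=R(q,K,\Gamma)$, and take a pair $(\alpha,\beta)$ that is admissible for $d=\Gamma/m$ and has cost at most $(K+\Gamma)/m$. Write
$$\theta=\alpha[M],\quad x_j=\beta(M=j),\quad a_j=\alpha(B=1\mid M=j),\quad b_j=\beta(B=1\mid M=j).$$
Set an undefined $a_j$ to $0$ and an undefined $b_j$ to $a_j$. Put $\xi=m\,\mathrm{kl}(x_1\|\phi_\epsilon(\theta))$ and $\xi_j=mx_j\,\mathrm{kl}(b_j\|a_j)$. Admissibility and the chain rule give
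$$
\xi\le\Gamma,\qquad \xi+\xi_0+\xi_1\le K+\Gamma.
$$

*The problem.* Let $J=\lceil25e^K(1+K+\Gamma)\rceil$, and let $N$ be large. An example $(n,\omega)$ is uniform on $\{1,\dots,N\}\times[0,1]^J$. A predictor is a pair $(y,h)\in\{0,1\}^N\times\{1,\dots,J\}$, and its loss is $\mathbf 1\{\omega_h<a_{y_n}\}$.

*The prior.* Draw the bits $y_n$ independently, with mean $\phi_\epsilon(\theta)$ if the index $n$ occurs in $S$ and mean $\theta$ otherwise. Output the uniform distribution on $\{y\}\times\{1,\dots,J\}$.

With respect to $\mathcal B_\theta^N$, the vector $y$ has density $\prod_nue^{\epsilon y_n}$, where $u=e^{-\Lambda_\theta(\epsilon)}$ and the product runs over the distinct indices in $S$. Replacing one example removes at most one factor and inserts at most one. Each factor lies in $[u,e^\epsilon u]$, and so does $1$. The prior is therefore $\epsilon$-differentially private.

Each point mass at $(y,h)$ has KL term $\ln J\le K+\ln(26(1+K+\Gamma))$ and risk $\frac1N\sum_na_{y_n}$. As $N\to\infty$, with probability tending to one, this risk is at least $p-1/m$ and the $m$ sampled indices are distinct.

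*The empirical risk.* Condition on the indices being distinct. Their marks $y_n$ are then independent with mean $\phi_\epsilon(\theta)$. Let $n_j=\lfloor mx_j\rfloor$ for $j=0,1$, and choose $k\in\{0,1\}$ with $a_k\le a_{1-k}$. Apply (C.1) to the number of marks equal to $1-k$. It shows that, with probability at least $G(\xi)$, at least $n_k$ examples have mark $k$.

Condition on such a configuration. The error counts of the $J$ predictors are independent. Since $m-n_k\le n_{1-k}+1$, each is stochastically dominated by $1+\mathrm{Bin}(n_0,a_0)+\mathrm{Bin}(n_1,a_1)$, with independent summands. By (C.1), each predictor makes at most $1+\lceil n_0b_0\rceil+\lceil n_1b_1\rceil\le mq+3$ errors with probability at least
$$
G(\xi_0)G(\xi_1)\ge\frac{e^{\xi-K-\Gamma}}{25(1+K+\Gamma)}\ge\frac{e^{\xi-\Gamma}}{J}.
$$
Some predictor does so with probability at least $1-\exp(-e^{\xi-\Gamma})\ge(1-e^{-1})e^{\xi-\Gamma}$, where we used $\xi\le\Gamma$.

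The three conclusions thus hold together with probability at least
$$
\frac{1-e^{-1}}{5}\cdot\frac{e^{-\Gamma}}{\sqrt{1+\Gamma}}-o(1)\qquad(N\to\infty).
$$
Since $(1-e^{-1})/5>1/8$, a finite $N$ suffices. ∎

## D Proofs for Section 4.3

**Proof of Proposition 4.4.** Let $(\alpha,\beta)$ be admissible, with $\theta=\alpha[M]$ and $u=e^{-\Lambda_\theta(\epsilon)}\in[e^{-\epsilon},1]$.

*Part 1.* By (B.1) with $s=0$, the cost equals
$$
\mathrm{KL}(\beta\|\alpha)-\mathrm{kl}(\phi_\epsilon(\theta)\|\theta)-\epsilon\big(\beta[M]-\phi_\epsilon(\theta)\big).
$$
Data processing gives $\mathrm{KL}(\beta\|\alpha)\ge\mathrm{kl}(q\|p)$, and Pinsker's inequality gives $\beta[M]-\phi_\epsilon(\theta)\le\sqrt{d/2}$. Moreover,
$$
\mathrm{kl}(\phi_\epsilon(\theta)\|\theta)=\epsilon\phi_\epsilon(\theta)-\Lambda_\theta(\epsilon)=A(1-u)+\ln u.
$$
This has maximum $\kappa(\epsilon)$, attained only at $u=1/A\in(e^{-\epsilon},1)$. It also equals $\int_0^\epsilon s\,\phi_s(\theta)(1-\phi_s(\theta))\,ds<\epsilon^2/8$.

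Suppose equality holds with $d=0$ and $0<p-q<\epsilon(1-p)/2$. Then a minimizing pair has $u=1/A$, and $d\beta/d\alpha$ is a function of $B$. This density is at most $(1-q)/(1-p)<1+\epsilon/2$. But $\beta[M]/\alpha[M]=e^\epsilon u=(e^\epsilon-1)/\epsilon>1+\epsilon/2$, a contradiction.

*Part 2.* Let $a_j=\alpha(B=1\mid M=j)$. When $q=d=0$, the cost is
$$
-u\big[(1-\theta)\ln(1-a_0)+e^\epsilon\theta\ln(1-a_1)\big].
$$
Use $-\ln(1-a_0)\ge ta_0-(t-1-\ln t)$ and $-e^\epsilon\ln(1-a_1)\ge ta_1$. Since $1/u+(1-\theta)(e^\epsilon-1)=e^\epsilon$, the cost is at least
$$
u\big[tp-(1-\theta)(e^\epsilon-1)c\big]=c+u(tp-e^\epsilon c).
$$
So a cost of at most $c$ forces $p\le e^\epsilon c/t$. Equality holds for $a_1=0$, $a_0=1-1/t$ and $1-\theta=e^\epsilon c/(t-1)$. This last number is at most $1$, because it equals $(1-\frac{\ln t}{t-1})/(1-e^{-\epsilon})$ and $\frac{\ln t}{t-1}\ge\frac1t\ge e^{-\epsilon}$. ∎

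**Proof of Theorem 4.5.** Let $\mathrm{kl}_+(q\|p)$ equal $\mathrm{kl}(q\|p)$ if $q<p$ and $0$ otherwise. Since
$$\mathrm{kl}_+(q\|p)=\sup_{\lambda\ge0}\{-\lambda q-\ln(1-p+pe^{-\lambda})\},$$
it is jointly convex, nonincreasing in $q$ and nondecreasing in $p$. As $\phi_{-\epsilon}$ is convex, $\Psi(q,p)=\mathrm{kl}_+(q\|\phi_{-\epsilon}(p))$ is also jointly convex.

Take $P$, $W$ and $B_i$ as in Appendix B. By Lemma 3.2 and (A.2), each $B_i$ has conditional mean at least $p_-=\phi_{-\epsilon}(L_{\mathcal D}(W))$. Given $\mathcal F_0$, the sum $m\hat B$ therefore stochastically dominates $\mathrm{Bin}(m,p_-)$. Consequently,
$$
\mathbb E\,e^{m\Psi(\hat B,L_{\mathcal D}(W))}\le\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le2\sqrt m,
$$
where the last step sums (A.1) against $\binom mk$. Jensen's inequality lets us replace $\hat B$ by $\hat L_S(W)$. By Markov's inequality, the change of measure and the convexity of $\Psi$, with probability at least $1-\delta$, every $Q$ satisfies
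$$
m\Psi\big(\hat L_S(Q),L_{\mathcal D}(Q)\big)\le\mathrm{KL}(Q\|P)+\ln\tfrac{2\sqrt m}{\delta}.
$$
Inverting gives the theorem. The special case uses $\mathrm{kl}^{-1}(0,c)=1-e^{-c}\le c$. ∎

## E Proofs for Section 5

**Proof of Theorem 5.1.** Let $P=\mathscr P(S)$, let $\mathcal D_i$ be the conditional law of $z_i$ given $(P,z_{<i})$, and let $\bar{\mathcal D}=\frac1m\sum_i\mathcal D_i$. We first bound the risk under $\bar{\mathcal D}$ and then compare it with the risk under $\mathcal D$.

Draw $W$ and $B_i$ as in Appendix B, without marks. The conditional means of the $B_i$ average to $L_{\bar{\mathcal D}}(W)$. By Lemma A.1, the variable $X=m\,\mathrm{kl}_+(\hat B\|L_{\bar{\mathcal D}}(W))$ is stochastically dominated by $\ln m$ plus a standard exponential variable. Hence $\mathbb E\,e^{(1-1/m)X}\le m^2$. The measure $\bar{\mathcal D}$ is a function of $(S,P)$, so we may apply Jensen's inequality, Markov's inequality and the change of measure as before. With probability at least $1-\delta$, every $Q$ satisfies
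$$
L_{\bar{\mathcal D}}(Q)\le\mathrm{kl}^{-1}\Big(\hat L_S(Q),\ \frac{\mathrm{KL}(Q\|P)+\ln(m^2/\delta)}{m-1}\Big).\tag{E.1}
$$

Define $H(\mu\|\mu')=\sup_{0\le g\le1}(\mu[g]-e^\epsilon\mu'[g])$, the mass of the positive part of $\mu-e^\epsilon\mu'$. If two joint laws share a marginal, then $H$ between them is the average of $H$ between their conditional laws.

Let $z'\sim\mathcal D$ be independent of everything else, and consider $H$ between the laws of
$$(z_{<i},P,z',z_i)\quad\text{and}\quad(z_{<i},P,z_i,z').$$
Conditioning on the first two entries shows that it equals $\mathbb E\Delta_i$, where $\Delta_i=H(\mathcal D\otimes\mathcal D_i\,\|\,\mathcal D_i\otimes\mathcal D)\ge0$. Now condition instead on the entries other than $P$, which have law $\mathcal D^{i+1}$ in both cases. If the last two entries are $(a,b)$, the conditional laws of $P$ are $\nu_i(z_{<i},b)$ and $\nu_i(z_{<i},a)$, in the notation of Appendix A. Privacy bounds $H$ between these by $\eta$. Thus $\mathbb E\Delta_i\le\eta$, and $\bar\Delta=\frac1m\sum_i\Delta_i\le\eta/\delta'$ with probability at least $1-\delta'$.

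For any $Q$, put $h(z)=Q[\ell(\cdot,z)]$, $p=L_{\mathcal D}(Q)$ and $\bar q=L_{\bar{\mathcal D}}(Q)$. Testing $\Delta_i$ with $g(a,b)=h(a)(1-h(b))$ and averaging over $i$ gives
$$p(1-\bar q)\le e^\epsilon\bar q(1-p)+\bar\Delta.$$
Hence
$$
p\le\frac{e^\epsilon\bar q+\bar\Delta}{1-\bar q+e^\epsilon\bar q}\le\phi_\epsilon(\bar q)+\bar\Delta.
$$
Combining this with (E.1) proves the theorem. ∎

**Necessity of $\eta/\delta'$.** Let $\eta\le\delta'$, and let $\mathcal D$ be uniform on $\{1,\dots,N\}$. With probability $1-\delta'$, select the empty set. Otherwise, select each point outside the sample independently with probability $\eta/\delta'$. Output the point mass at the predictor that errs exactly on the selected set. Neighboring samples give output laws at total variation distance at most $\delta'\cdot\eta/\delta'$, so this prior is $(0,\eta)$-differentially private. The posterior $Q=\mathscr P(S)$ has zero empirical risk and zero KL term. On an event of probability $\delta'$, its risk tends to $\eta/\delta'$ in probability as $N\to\infty$.

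**Proof of Corollary 5.2.** Fix samples that differ in example $i$. Given the earlier iterates, the two laws of $w_t$ coincide unless $i\in A_t$. In that case they are Gaussians with covariance $2\gamma_tI$ whose means are at distance at most $2\gamma_t\tau\zeta/b$. Their Rényi divergence of order $\lambda>1$ is then at most $\lambda\gamma_t\tau^2\zeta^2/b^2$.

These uniform conditional bounds add over the steps, so the two trajectories have Rényi divergence at most $\lambda\rho$ for every $\lambda>1$. This property implies $(\rho+2\sqrt{\rho\ln(1/\eta)},\eta)$-differential privacy for every $\eta\in(0,1)$ (Bun and Steinke, 2016, Prop. 1.3), and the prior inherits the guarantee by post-processing. Apply Theorem 5.1 with $\eta=\delta/(2m)$ and both failure probabilities equal to $\delta/2$. ∎
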